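# How Much Does Synchronization Cost? A Tight Logarithmic Gap under Arbitrary Computation Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** Begunov and Tyurin (2026) proved that synchronous SGD with backup workers is optimal up to a factor $\log(n+1)$ when each of the $n$ workers has a fixed, known computation time. They pointed to large variance and rapid changes of speed as cases where asynchrony may be needed. We show that the gap remains logarithmic in both. Let every gradient computation take its own arbitrary time. We give a synchronous method that takes at most one gradient per worker per iteration and knows nothing about the times except a budget $T$. If some zero-respecting asynchronous method guarantees accuracy $\varepsilon$ in time $T$, ours reaches accuracy $O(\varepsilon)$ in time $O(T\log(N+1))$, where $N=\min\{n,\lceil2\sigma^2/\varepsilon\rceil\}$. We prove an analogous result for arbitrary time-varying computation powers that the server can observe. In both models, with $b\le N$ gradients per worker per iteration, the worst-case gap is $\Theta(\log(N+1)/\log(b+1))$.

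## 1 Introduction

We study the problem
$$\min_{x\in\mathbb R^d}f(x)$$
with $n$ workers that compute stochastic gradients of $f$ in parallel. The task is to output an $\varepsilon$-stationary point, that is, a random $\bar x$ with $\mathbb E\|\nabla f(\bar x)\|^2\le\varepsilon$. We count wall-clock time and charge only for gradient computations.

**Assumption 1.1.** The gradient of $f$ is $L$-Lipschitz.

**Assumption 1.2.** The starting point satisfies $f(x^0)-\inf f\le\Delta$.

**Assumption 1.3.** For all $x$, $\mathbb E_\xi\nabla f(x;\xi)=\nabla f(x)$ and $\mathbb E_\xi\|\nabla f(x;\xi)-\nabla f(x)\|^2\le\sigma^2$, where $\sigma>0$. Each computation uses a fresh sample $\xi$, independent of the computation times.

Since $\|\nabla f(x^0)\|^2\le2L\Delta$, we restrict attention to $\varepsilon\le L\Delta$.

**Known methods.** In $m$-Synchronous SGD, each worker computes one gradient at the current point. The server averages the first $m$ to arrive and discards the rest (Chen et al., 2016; Dutta et al., 2018). Variants change $m$ during training (Kas Hanna et al., 2020) or end iterations at a deadline (Ferdinand and Draper, 2018). Asynchronous methods keep all workers busy. They include Rennala SGD (Tyurin and Richtárik, 2023) and Ringmaster ASGD (Maranjyan et al., 2025a). MindFlayer SGD (Maranjyan et al., 2025b) handles random times by interrupting long computations.

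**Time complexities.** In the *fixed computation model*, worker $i$ always needs $\tau_i$ seconds, with $\tau_1\le\dots\le\tau_n$. Tyurin and Richtárik (2023) showed that the optimal time complexity is of order
$$T_{\rm optimal}:=\frac{L\Delta}{\varepsilon}\min_{m\in[n]}\Big(\frac1m\sum_{i=1}^m\frac1{\tau_i}\Big)^{-1}\max\Big\{1,\frac{\sigma^2}{m\varepsilon}\Big\}.\tag{1}$$
The main result of Begunov and Tyurin (2026, Theorem 2.3) is that $m$-Synchronous SGD, with $m$ tuned to the $\tau_i$, needs time
$$T_{\rm sync}:=\frac{16L\Delta}{\varepsilon}\min_{m\in[n]}\tau_m\max\Big\{1,\frac{\sigma^2}{m\varepsilon}\Big\}=O\big(T_{\rm optimal}\log(n+1)\big).\tag{2}$$

**Does near-optimality survive irregular times?** The same paper gives partial answers. For sub-exponential times with parameter $R$, its bound replaces $\tau_m$ by $\tau_m+R\log n$, and near-optimality follows when $R$ is small enough relative to $\tau_1$. For time-varying speeds, it proves optimality under a partial participation condition and gives an example in which $m$-Synchronous SGD is arbitrarily slower than asynchronous methods. We know of no result that covers arbitrary times, or that bounds the gap from below for all synchronous methods.

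To state such results, we fix the class of methods.

**Definition 1.4.** A method is *$b$-synchronous* if it divides time into consecutive iterations, finitely many in any bounded interval, with the following properties. All computations started in iteration $k$ are at one point $x^k$. Each worker starts at most $b$ of them. A gradient that is not finished by the end of its own iteration is discarded unread.

Gradients that finish within their own iteration are called *accepted*. The case of main interest is $b=1$, which includes $m$-Synchronous SGD. We use the parameters
$$B:=\Big\lceil\frac{2\sigma^2}{\varepsilon}\Big\rceil,\qquad N:=\min\{n,B\},\qquad\Lambda_b:=\lceil\log_{b+1}(N+1)\rceil\quad(b\in[N]),$$
$$K:=\Big\lceil\frac{72L\Delta}{\varepsilon}\Big\rceil,\qquad\underline K:=\Big\lfloor\frac{cL\Delta}{\varepsilon}\Big\rfloor,\qquad c:=\frac1{1.6\cdot10^7}.$$
All lower bounds assume $\underline K\ge1$, so that $K=\Theta(\underline K)$.

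### 1.1 Contributions

♠ We extend (2) from fixed times to arbitrary sequences of times, and reduce the factor from $\log(n+1)$ to $\log(N+1)$. To do so, we determine the optimal time complexity for every such sequence (Section 2). In the fixed model, the method needs no knowledge of the $\tau_i$ (Section 4).

♣ The result covers random times with any tails and any dependence across workers and over time. We also remove the term $R\log n$ from the guarantee for tuned $m$-Synchronous SGD, assuming only finite means (Section 3).

♦ We prove that a randomized synchronous method is nearly optimal for all time-varying computation powers, provided that the server can observe them (Section 5).

♥ We show that the factor $\Lambda_b$ is necessary for every zero-respecting $b$-synchronous method. With time-varying powers and $b=1$, deterministic online rules for ending iterations lose a factor $\Omega(N)$ (Section 6).

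## 2 Synchronous Methods Are Nearly Optimal under Arbitrary Computation Times

Our methods share one update. If $m_k$ gradients $g^k_1,\dots,g^k_{m_k}$ are accepted in iteration $k$, then
$$x^{k+1}=x^k-\frac1{L(m_k+B)}\sum_{r=1}^{m_k}g^k_r.\tag{3}$$
Put $w_k:=m_k/(m_k+B)$ and $W:=\sum_kw_k$. The output $\bar x$ is $x^k$ with probability $w_k/(1+W)$, and $x^0$ with the remaining probability. By the *schedule* we mean the start and end times of all computations and iterations. The standard analysis of SGD (Ghadimi and Lan, 2013) gives the following bound.

**Theorem 2.1 (Convergence for a Given Schedule).** *Under Assumptions 1.1–1.3, if the schedule is independent of the samples, then*
$$\mathbb E\big[\|\nabla f(\bar x)\|^2\mid\text{schedule}\big]\le\frac{4L\Delta}{1+W}+\frac\varepsilon2.$$
*In particular, $\bar x$ is $\varepsilon$-stationary if $\mathbb E[1/(1+W)]\le9/K$.*

We replace the fixed computation model by the following one.

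**Assumption 2.2 (Arbitrary Computation Times).** The $\ell$-th computation of worker $i$ takes $\tau_{i\ell}\in(0,\infty]$ seconds and cannot be interrupted. The array $(\tau_{i\ell})$ is fixed in advance, and $S_{i\ell}:=\tau_{i1}+\dots+\tau_{i\ell}\to\infty$ as $\ell\to\infty$.

Begunov and Tyurin (2026) also exclude interruptions in their random model. For an integer $k\ge1$, call the computation $(i,\ell)$ *$(T,k)$-good* if $S_{i\ell}\le T$ and $\tau_{i\ell}\le T/k$. Define
$$\mathcal T(k):=\min\{T:\text{at least }kB\text{ computations are }(T,k)\text{-good}\}.\tag{4}$$
Equivalently, $\mathcal T(k)$ is the $(kB)$-th smallest of the numbers $\max\{S_{i\ell},k\tau_{i\ell}\}$. It may be infinite, and it is nondecreasing in $k$ and $B$.

> **Algorithm 1: Timetable SGD**
>
> **Input:** point $x^0$, budget $T$, integers $K\ge1$ and $b\in[N]$.
>
> Set $R_j=(b+1)^jK\lceil B/(4n)\rceil$ and $Q_j=2R_{j+1}$.
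>
> For each stage $j=0,\dots,\Lambda_b-1$:
>
> 1. Each worker $i$ independently draws $\delta_{ij}$ uniformly from $\{0,\dots,K-1\}$.
> 2. The server runs $6R_j$ iterations. Each lasts exactly $2T/R_j$ seconds and ends with the update (3).
> 3. Worker $i$ starts nothing in the first $\delta_{ij}$ iterations of the stage.
> 4. During the first half of every later iteration, it starts a computation at the current point whenever it is free, unless it has already started $b$ computations in this iteration or $Q_j$ computations since the beginning of the run.
>
> **Output:** $\bar x$.

**Theorem 2.3 (Time Complexity under Arbitrary Computation Times).** *Let Assumptions 1.1–1.3 and 2.2 hold, and let $\mathcal T(K)\le T<\infty$. Algorithm 1 is $b$-synchronous and returns an $\varepsilon$-stationary point after $12\Lambda_bT$ seconds. With one gradient per worker per iteration, this time is*
$$12\,\lceil\log_2(N+1)\rceil\,T.$$

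**Lower bound.** As in earlier work, a method is *zero-respecting* if $x^0=0$ and each of its query and output points is supported on the union of the supports of the gradients it has already read.

**Theorem 2.4 (Lower Bound under Arbitrary Computation Times).** *There is a problem satisfying Assumptions 1.1–1.3 such that, for every array in Assumption 2.2, no zero-respecting method outputs an $\varepsilon$-stationary point at a time $t<\mathcal T(\underline K)$. The method may be asynchronous and randomized, and it may know the array.*

Since $\Lambda_N=1$, the two theorems identify $\mathcal T(\Theta(L\Delta/\varepsilon))$ as the optimal time complexity. The constant in the argument cannot in general be moved outside $\mathcal T$, because all workers may slow down after a certain number of computations. It can be moved into the accuracy.

**Corollary 2.5.** *Fix an array and put $C=73/c$. Suppose that some zero-respecting method finds an $(\varepsilon/C)$-stationary point of every problem satisfying Assumptions 1.1–1.3 within $T$ seconds. Then Algorithm 1 with budget $T$ finds an $\varepsilon$-stationary point within $12\Lambda_bT$ seconds.*

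**Proof sketch.** There are two ways for a synchronous method to waste good computations. The first is to use iterations of the wrong length. Algorithm 1 gives equal time to geometrically spaced lengths, in the spirit of the restart schedules of Luby et al. (1993). It goes from long to short. A worker therefore meets a short deadline only after many of its computations have finished, and those pay for the ones that miss the deadline.

The second is to collect far more than $B$ gradients in one iteration. The random delays prevent this. This device comes from packet routing (Leighton et al., 1994). Here it bounds the probability that computations of two different workers share an iteration by $1/K$, which is enough to control $\mathbb E[1/W]$. Appendices B–D contain the proofs.

**Idle time can be useful.** Let $B=1$, and let $\tau_{i\ell}=1$ for odd $\ell$ and $\tau_{i\ell}=n$ for even $\ell$. Then $\mathcal T(K)\le2K$, so Algorithm 1 needs $O(L\Delta/\varepsilon)$ seconds. Every zero-respecting method that keeps all workers busy from time zero needs $\Omega(nL\Delta/\varepsilon)$ seconds when $\underline K\ge2$. So does $m$-Synchronous SGD, for every $m$ (see Appendix D). On this array our synchronous method is faster, by a factor of order $n$, than Rennala SGD and Ringmaster ASGD run without interruptions.

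## 3 Random Computation Times

Let the array be random and independent of the samples and of the method's random choices. Theorems 2.3 and 2.4 hold conditionally on the array. On the event $\{\mathcal T(K)\le T\}$, Algorithm 1 succeeds in time $12\Lambda_bT$. On the event $\{\mathcal T(\underline K)>T\}$, no zero-respecting method succeeds in time $T$. No moment condition is needed, and the times may be arbitrarily dependent.

For i.i.d. times, (4) has an explicit limit.

**Proposition 3.1.** *Suppose that, for each $i$, the times $\tau_{i1},\tau_{i2},\dots$ are i.i.d. with finite mean $\tau_i$. For fixed $B$, almost surely,*
$$\lim_{k\to\infty}\frac{\mathcal T(k)}k=t^*:=\inf\Big\{t>0:\ t\sum_{i=1}^n\frac{\mathbb P(\tau_{i1}\le t)}{\tau_i}\ge B\Big\}.$$

For exponential times with mean one, $t^*=\Theta(B/n+\sqrt{B/n})$. Substituting the means into (1) gives the factor $\Theta(1+B/n)$ instead. The optimal complexity is thus not determined by the means when $B\ll n$.

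Large variance also does no harm to the guarantee (2) for the original algorithm. As in Begunov and Tyurin (2026), a worker that finishes a stale computation immediately starts one at the current point.

**Theorem 3.2 ($m$-Synchronous SGD without Tail Assumptions).** *Under Assumption 2.2, for all $m\le r\le n$, the first $k$ iterations of $m$-Synchronous SGD take at most*
$$\frac1{r-m+1}\sum_{i=1}^rS_{ik}$$
*seconds. Suppose further that Assumptions 1.1–1.3 hold and that the array is random with $\mathbb E\tau_{i\ell}\le\tau_i$, where $\tau_1\le\dots\le\tau_n$. Let $r$ attain the minimum in (2), and take $m=\lceil r/2\rceil$. Then the method finds an $\varepsilon$-stationary point in expected time at most $5T_{\rm sync}$.*

## 4 On the Selection of the Time Budget

The budget $T$ takes the place of the tuned parameter $m$ in (2). In the fixed model it can be found by doubling, because the server observes $W$.

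Take any $T_0>0$. For $T=T_0,2T_0,4T_0,\dots$, wait $T$ seconds and then run Algorithm 1 from $x^0$, with $4K$ in place of $K$. Return the output of the first run in which $1+W\ge K/9$.

**Proposition 4.1.** *Let Assumptions 1.1–1.3 hold and let $\tau_{i\ell}=\tau_i$ for all $\ell$. This procedure returns an $\varepsilon$-stationary point in expected time $O(\Lambda_b\max\{T_0,T_{\rm optimal}\})$.*

The guess $T_0$ can be arbitrarily small at no cost in the bound. For $b=1$, this improves (2) in its own model: the factor is $\log(N+1)$, and the $\tau_i$ are not used.

For general arrays, some prior information is necessary even for asynchronous methods.

**Proposition 4.2.** *Let $B=1$, $n=K$, $\underline K\ge38$ and $1\le\rho<\infty$. No zero-respecting method without prior information about the array finds an $\varepsilon$-stationary point within $\rho\,\mathcal T(K)$ seconds for all arrays and all problems.*

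## 5 Universal Computation Model

In Assumption 2.2, a worker that waits keeps its fast computations for later. If speed depends on the clock, waiting can lose them. This is the model of Tyurin (2025).

**Assumption 5.1.** Worker $i$ has a locally Riemann integrable power $v_i\ge0$, fixed in advance. With $V_i(s,t):=\int_s^tv_i$, a computation started at time $s$ ends at the first $t$ such that $V_i(s,t)=1$.

For $\kappa\in\{1,2\}$, put $\theta^\kappa_0=0$ and
$$\theta^\kappa_e:=\min\Big\{t\ge\theta^\kappa_{e-1}:\ \sum_{i=1}^n\big\lfloor V_i(\theta^\kappa_{e-1},t)/\kappa\big\rfloor\ge B\Big\},\qquad\theta_e:=\theta^1_e.$$
We call $[\theta^\kappa_{e-1},\theta^\kappa_e]$ the $e$-th *epoch*. The model is invariant under changes of the time scale, so complexities are compared by the number of epochs. Tyurin (2025) showed that $\Theta(L\Delta/\varepsilon)$ epochs is optimal, up to a constant in the threshold $B$. We record his lower bound in our normalization.

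**Theorem 5.2 (Lower Bound; after Tyurin, 2025).** *Under Assumption 5.1, on the problem of Theorem 2.4, no zero-respecting method outputs an $\varepsilon$-stationary point at a time $t<\theta_{\underline K}$, even with interruptions.*

Our method measures time by the capacity of the workers. Within epoch $e$, worker $i$ *ticks* at the first moments when $V_i(\theta^\kappa_{e-1},\cdot)$ reaches $\kappa,2\kappa,\dots$. Number the first $B$ ticks by $1,\dots,B$ in order of time, breaking ties by worker index. Tick $B$ ends the epoch.

Ticks depend only on past powers. To detect them, the server must observe the powers of all workers, including idle ones. It does not need to know future powers.

> **Algorithm 2: Tick SGD**
>
> **Input:** point $x^0$, integers $K$, $b\in[N]$ and $\kappa\in\{1,2\}$.
>
> For each epoch $e=1,\dots,48\Lambda_bK$, independently:
>
> 1. Draw $j$ uniformly from $\{0,\dots,\Lambda_b+1\}\cup\{\infty\}$.
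> 2. If $j<\infty$, set $s=(b+1)^j$ and draw $u$ uniformly from $\{0,\dots,2s-1\}$. End an iteration at every tick $q<B$ with $q\equiv u\pmod{2s}$.
> 3. In all cases, end an iteration at tick $B$.
>
> In every iteration, each worker computes at the current point whenever it is free, up to $b$ times. The iteration ends with the update (3). Unfinished computations are interrupted if $\kappa=1$. They are completed and discarded if $\kappa=2$.
>
> **Output:** $\bar x$.

Drawing a scale at random is the "classify and randomly select" technique from online algorithms (Awerbuch et al., 1994). Counting ticks instead of seconds leaves only $O(\Lambda_b)$ relevant scales, however the powers vary.

**Theorem 5.3 (Time Complexity under Universal Computation Model).** *Let Assumptions 1.1–1.3 and 5.1 hold. Algorithm 2 is $b$-synchronous and returns an $\varepsilon$-stationary point at time $\theta^\kappa_{48\Lambda_bK}$, provided that this time is finite. Consequently, a $b$-synchronous method needs at most*
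$$\theta_{O(\Lambda_bL\Delta/\varepsilon)}$$
*seconds in each of the following cases:*

1. *the powers are known in advance, and interruptions are not allowed;*
2. *only past powers are observed, and interruptions are allowed;*
3. *only past powers are observed, interruptions are not allowed, and $B\ge n$.*

The theorem covers, in particular, a worker that suddenly becomes arbitrarily fast. That is the example used by Begunov and Tyurin (2026, Section 6) to show that asynchrony can help.

## 6 When Asynchronicity Is Needed

Begunov and Tyurin (2026) observed that the logarithm in (2) is attained by $m$-Synchronous SGD when $\tau_i=i$. The same instance is hard for the whole class in Definition 1.4. Write $H_q:=\sum_{i=1}^q1/i$.

**Theorem 6.1 (The Factor $\Lambda_b$ Is Necessary).** *Let worker $i$ need $i$ seconds per gradient, and let $b\in[N]$. On the problem of Theorem 2.4, every zero-respecting $b$-synchronous method needs more than $\underline KB/H_b$ seconds, even with interruptions. On the other hand, $\max\{\mathcal T(k),\theta_k\}\le4kB/H_N$ for all $k\ge1$. Hence such a method needs time $\Omega(\Lambda_b\mathcal T(K))$, and $\Omega(\Lambda_bK)$ epochs.*

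The worst-case gap is therefore $\Theta(\Lambda_b)$ in both models. It is bounded exactly when $\log(b+1)=\Omega(\log(N+1))$.

Under time-varying powers, an online method also needs randomness.

**Theorem 6.2 (Deterministic Rules Lose a Linear Factor).** *Consider a zero-respecting $1$-synchronous method that ends iterations by a deterministic rule based on the powers observed so far. There are piecewise constant powers for which, on the problem of Theorem 2.4, it does not output an $\varepsilon$-stationary point by time $\theta_{\lfloor N\underline K/4\rfloor}$.*

This applies to $m$-Synchronous SGD for every $m$, and to every deterministic rule that adapts $m$ to observed timings.

## 7 Conclusion

Restricting a method to one fresh gradient per worker per iteration costs a factor $\Theta(\log(N+1))$ in the worst case. The factor is the same for fixed times, for arbitrary sequences of times and, counted in epochs, for arbitrary observed powers. The results assume that all workers sample the same objective, that times are independent of samples, and that communication is free. The lower bounds are for zero-respecting methods. We leave open whether the condition $B\ge n$ can be removed from the third case of Theorem 5.3.

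## References

- Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth (2023). Lower bounds for non-convex stochastic optimization. *Mathematical Programming*. arXiv:1912.02365.
- B. Awerbuch, Y. Bartal, A. Fiat, A. Rosén (1994). Competitive non-preemptive call control. *SODA*.
- G. Begunov, A. Tyurin (2026). Do we need asynchronous SGD? On the near-optimality of synchronous methods. arXiv:2602.03802.
- Y. Carmon, J. Duchi, O. Hinder, A. Sidford (2020). Lower bounds for finding stationary points I. *Mathematical Programming*.
- J. Chen, X. Pan, R. Monga, S. Bengio, R. Jozefowicz (2016). Revisiting distributed synchronous SGD. arXiv:1604.00981.
- S. Dutta, G. Joshi, S. Ghosh, P. Dube, P. Nagpurkar (2018). Slow and stale gradients can win the race: error-runtime trade-offs in distributed SGD. arXiv:1803.01113.
- N. Ferdinand, S. Draper (2018). Anytime stochastic gradient descent: a time to hear from all the workers. arXiv:1810.02976.
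- S. Ghadimi, G. Lan (2013). Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM Journal on Optimization*.
- S. Kas Hanna, R. Bitar, P. Parag, V. Dasari, S. El Rouayheb (2020). Adaptive distributed stochastic gradient descent for minimizing delay in the presence of stragglers. arXiv:2002.11005.
- F. T. Leighton, B. Maggs, S. Rao (1994). Packet routing and job-shop scheduling in O(congestion + dilation) steps. *Combinatorica*.
- M. Luby, A. Sinclair, D. Zuckerman (1993). Optimal speedup of Las Vegas algorithms. *Information Processing Letters*.
- A. Maranjyan, A. Tyurin, P. Richtárik (2025a). Ringmaster ASGD: the first asynchronous SGD with optimal time complexity. *ICML*.
- A. Maranjyan, O. Shaikh Omar, P. Richtárik (2025b). MindFlayer SGD: efficient parallel SGD in the presence of heterogeneous and random worker compute times. arXiv:2410.04285.
- A. Tyurin (2025). Tight time complexities in parallel stochastic optimization with arbitrary computation dynamics. *ICLR*. arXiv:2408.04929.
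- A. Tyurin, P. Richtárik (2023). Optimal time complexities of parallel stochastic optimization methods under a fixed computation model. *NeurIPS*. arXiv:2305.12387.

## Appendix A. Notation

We write $[n]=\{1,\dots,n\}$ and $\Lambda=\Lambda_b$. The symbols $O,\Omega,\Theta$ hide universal constants. For a vector $x$, $\operatorname{prog}(x)$ is the largest index of a nonzero coordinate, with $\operatorname{prog}(0)=0$. A computation that starts at $s$ and ends at $s'$ occupies the interval $(s,s']$. Computations are *disjoint* if their intervals are.

## Appendix B. Proof of Theorem 2.1

Condition on the schedule. If $m_k\ge1$, then (3) is a step of size $w_k/L$ along an unbiased estimator with variance at most $\sigma^2/m_k$. Smoothness gives
$$\mathbb Ef(x^{k+1})\le\mathbb Ef(x^k)-\frac{w_k}L\mathbb E\|\nabla f(x^k)\|^2+\frac{w_k^2}{2L}\Big(\mathbb E\|\nabla f(x^k)\|^2+\frac{\sigma^2}{m_k}\Big).$$
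Since $w_k\le1$ and $w_k/m_k\le1/B$,
$$w_k\mathbb E\|\nabla f(x^k)\|^2\le2L\,\mathbb E[f(x^k)-f(x^{k+1})]+w_k\sigma^2/B.$$
This also holds when $m_k=0$. Sum over $k$, add $\|\nabla f(x^0)\|^2\le2L\Delta$, and divide by $1+W$. The first claim follows from $\sigma^2/B\le\varepsilon/2$, and the second from $36L\Delta/K\le\varepsilon/2$. ∎

## Appendix C. Proof of Theorem 2.3

Each stage lasts $12T$ seconds. By construction, the method is $b$-synchronous and its schedule is independent of the samples. By Theorem 2.1, it suffices to prove that, for any integer input $K\ge1$,
$$T\ge\mathcal T(K)\quad\Longrightarrow\quad\mathbb E[1/W]\le9/K.\tag{5}$$
Call $(i,\ell)$ *reachable* if $S_{i\ell}\le T$, and put $Q_{-1}=0$.

**Step 1: a reachable computation $(i,\ell)$ with $\ell\le Q_j$ finishes by the end of stage $j$.**

Suppose it does not. Then worker $i$ starts at most $\ell$ computations up to the end of the stage. Whenever it is free during the stage, it has started fewer than $\ell$, so the quota $Q_j$ does not stop it.

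Since $\delta_{ij}<K\le R_j$, more than $5R_j$ iterations of the stage follow the delay. In each of them, the worker either starts $b$ computations or is busy throughout the first half. The first case occurs at most
$$Q_j/b=2(b+1)R_j/b\le4R_j$$
times. The second occurs at most $S_{i\ell}/(T/R_j)\le R_j$ times. This is a contradiction.

Because of the quotas, a reachable computation with $Q_{j-1}<\ell\le Q_j$, where $0\le j<\Lambda$, therefore starts in stage $j$. Call it *safe* if also $\tau_{i\ell}\le T/R_j$. A safe computation starts in the first half of an iteration and lasts at most half an iteration, so it is accepted. The set of safe computations does not depend on the delays. Let $A_i$ be their number for worker $i$, and let $A=\sum_iA_i$.

**Step 2: $A\ge KB/4$.**

Let $r_i$ be the smaller of $Q_{\Lambda-1}$ and the number of reachable computations of worker $i$. We first show that
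$$r_i\ge2R_0\quad\Longrightarrow\quad A_i\ge r_i/2.\tag{6}$$
Choose $j$ with $Q_{j-1}<r_i\le Q_j$. Every unsafe computation among the first $r_i$ lasts more than $T/R_j$, so there are fewer than $R_j$ of them. Moreover $r_i\ge2R_j$: this is the hypothesis if $j=0$, and it follows from $Q_{j-1}=2R_j$ if $j\ge1$. This proves (6).

We have $R_0\ge K\max\{1,B/(4n)\}\ge KB/(4N)$, and so
$$Q_{\Lambda-1}=2(b+1)^\Lambda R_0\ge2NR_0\ge KB/2.$$
If $r_i=Q_{\Lambda-1}$ for some $i$, then (6) finishes the step.

Otherwise, let $G_i$ be the number of $(T,K)$-good computations of worker $i$. Then $G_i\le r_i$, and $\sum_iG_i\ge KB$ because $T\ge\mathcal T(K)$. Workers with $r_i\ge2R_0$ have $A_i\ge G_i/2$ by (6). For each remaining worker, all reachable computations belong to stage $0$. There are two cases.

- If $B\le4n$, then $R_0=K$. For the remaining workers, safe and good computations coincide, so $A_i=G_i$. Hence $A\ge KB/2$.
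- If $B>4n$, then $R_0\le KB/(2n)$. The remaining workers have $A_i\ge\max\{0,r_i-R_0\}\ge(G_i-R_0)/2$. Hence $A\ge(KB-nR_0)/2\ge KB/4$.

**Step 3: safe computations are spread over the iterations.**

Consider a safe computation $(i,\ell)$ of stage $j$. At the beginning of this stage, worker $i$ is free and has made exactly $Q_{j-1}$ computations. For $j\ge1$, this follows from Step 1 applied to $(i,Q_{j-1})$.

All iterations of the stage have the same length, and a worker's behavior does not depend on the other workers. Hence the position within the stage of the iteration containing $(i,\ell)$ equals $\delta_{ij}$ plus a constant determined by the array. The delays are independent and uniform on $K$ values. So two safe computations of different workers share an iteration with probability at most $1/K$.

Let $a_k\le m_k$ be the number of safe computations in iteration $k$. Then $\sum_ka_k=A$, and $\sum_ka_k^2$ counts ordered pairs of safe computations that share an iteration. At most $bA$ of these pairs, including the diagonal ones, involve a single worker. Therefore
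$$\mathbb E\sum_ka_k^2\le bA+A^2/K.$$
By the Cauchy–Schwarz inequality,
$$W\ge\sum_k\frac{a_k}{a_k+B}\ge\frac{A^2}{\sum_ka_k(a_k+B)}.$$
Since $A$ is deterministic, $b\le B$ and $A\ge KB/4$, we obtain
$$\mathbb E\frac1W\le\frac1K+\frac{b+B}A\le\frac9K.\qquad∎$$

## Appendix D. Proofs of Theorem 2.4 and Corollary 2.5

We use the function of Carmon et al. (2020) with the oracle of Arjevani et al. (2023, Lemmas 2 and 3). For every $D\in\mathbb N$ and $p\in(0,1]$, they give $F:\mathbb R^D\to\mathbb R$ and an unbiased gradient estimator $g(x,z)$, where $z\sim\mathrm{Bernoulli}(p)$, such that:

- $F$ is $152$-smooth and $F(0)-\inf F\le12D$;
- $\|\nabla F(x)\|>1$ whenever $\operatorname{prog}(x)<D$;
- $\operatorname{prog}(g(x,z))\le\operatorname{prog}(x)+z$;
- the variance of $g$ is at most $23^2(1-p)/p$.

We may regard each sample as drawn at the moment its gradient is read. All our lower bounds use the next lemma.

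**Lemma D.1.** *There is a problem satisfying Assumptions 1.1–1.3 with the following property. Fix a zero-respecting method and a time $t$. Label each computation read by time $t$ as marked or unmarked before its sample is drawn. Suppose that at most $\underline KB$ computations are marked, and that the largest family of pairwise disjoint unmarked computations has expected size at most $\underline K$. Then no point output by time $t$ is $\varepsilon$-stationary.*

*Proof.* Put
$$D=4234\underline K,\qquad\lambda=\frac{152\sqrt{2\varepsilon}}L,\qquad p=\frac{1058\varepsilon}{1058\varepsilon+\sigma^2}.$$
Take $f(x)=\frac{L\lambda^2}{152}F(x/\lambda)$ with stochastic gradient $\sqrt{2\varepsilon}\,g(x/\lambda,z)$. Then $f$ is $L$-smooth, and $f(0)-\inf f\le3648\varepsilon D/L\le\Delta$ because $3648\cdot4234<1/c$. The variance is at most $1058\varepsilon(1-p)/p=\sigma^2$. Also $pB\le2116$, since $B\le1+2\sigma^2/\varepsilon$.

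Let $P$ be the largest value of $\operatorname{prog}$ among the gradients read by time $t$. For $1\le\ell\le P$, consider the first gradient read with $\operatorname{prog}\ge\ell$. Its query point has $\operatorname{prog}\le\ell-1$, because the method is zero-respecting. Hence its sample is $z=1$, its query point has $\operatorname{prog}=\ell-1$, and the gradient has $\operatorname{prog}=\ell$. For $\ell\ge2$, this computation started no earlier than the one for $\ell-1$ was read.

We have found $P$ pairwise disjoint computations with $z=1$. The expected number of marked computations with $z=1$ is at most $p\underline KB$. Thus
$$\mathbb EP\le\underline K+p\underline KB\le2117\underline K=D/2.$$
By Markov's inequality, $P<D$ with probability at least $1/2$. On that event every output satisfies $\|\nabla f\|^2>2\varepsilon$. ∎

**Proof of Theorem 2.4.** Mark the $(t,\underline K)$-good computations. There are fewer than $\underline KB$ of them, since $t<\mathcal T(\underline K)$. A computation finished by time $t$ has $S_{i\ell}\le t$, so if it is unmarked it lasts more than $t/\underline K$. Fewer than $\underline K$ such computations can be pairwise disjoint. Apply Lemma D.1. ∎

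**Proof of Corollary 2.5.** At accuracy $\varepsilon/C$, the parameter $\underline K$ becomes $\lfloor73L\Delta/\varepsilon\rfloor\ge K$, and $B$ does not decrease. Theorem 2.4 and the monotonicity of (4) give $T\ge\mathcal T(K)$. Apply Theorem 2.3. ∎

**The example in Section 2.** Each worker has $\lceil2K/(n+1)\rceil$ odd-numbered computations with $S_{i\ell}\le2K$. They are $(2K,K)$-good, and there are at least $K$ in total. Hence $\mathcal T(K)\le2K$.

If all workers are always busy, their $\ell$-th computations occupy the same interval for every $\ell$. This is also the case in $m$-Synchronous SGD, where all workers finish together and restart. By time $(n+1)\lfloor\underline K/2\rfloor$, every family of disjoint finished computations has size at most $\underline K$. Apply Lemma D.1 with nothing marked.

## Appendix E. Proofs of Proposition 3.1 and Theorem 3.2

**Proof of Proposition 3.1.** Fix $t>0$. By the strong law for renewal processes, worker $i$ has $(1+o(1))kt/\tau_i$ computations with $S_{i\ell}\le kt$. By the strong law of large numbers, the fraction of them with $\tau_{i\ell}\le t$ tends to $\mathbb P(\tau_{i1}\le t)$. So the number of $(kt,k)$-good computations, divided by $k$, tends almost surely to
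$$\varphi(t):=t\sum_i\mathbb P(\tau_{i1}\le t)/\tau_i.$$
The function $\varphi$ is nondecreasing, and strictly increasing where it is positive. Thus $\varphi<B$ on $(0,t^*)$ and $\varphi>B$ on $(t^*,\infty)$. Apply the limit at all rational $t$. ∎

**Proof of Theorem 3.2.** Before an iteration ends, at most $m-1$ workers have delivered a gradient in it, and all other workers are busy. So at least $r-m+1$ of the workers $1,\dots,r$ are busy at all times. Each worker starts at most one computation per iteration, so worker $i$ is busy for at most $S_{ik}$ seconds during the first $k$ iterations. Comparing these two counts of busy time proves the first claim.

With stepsize $\min\{1/(2L),\varepsilon m/(4L\sigma^2)\}$, SGD with batch size $m$ finds an $\varepsilon$-stationary point in
$$k=\Big\lceil\frac{16L\Delta}\varepsilon\max\Big\{1,\frac{\sigma^2}{m\varepsilon}\Big\}\Big\rceil$$
iterations (Begunov and Tyurin, 2026, Theorem 2.1). For $m=\lceil r/2\rceil$, we have $r-m+1>r/2$ and $k\le\frac{34L\Delta}\varepsilon\max\{1,\sigma^2/(r\varepsilon)\}$. The expected time is at most $2k\tau_r\le\frac{68}{16}T_{\rm sync}$. ∎

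## Appendix F. Proofs of Propositions 4.1 and 4.2

In the fixed model,
$$\sum_i\lfloor t/\tau_i\rfloor\ge B\quad\Longrightarrow\quad\mathcal T(k)\le kt\ \text{ and }\ \theta_k\le kt.\tag{7}$$
Indeed, a worker with $\tau_i\le t$ has $\lfloor kt/\tau_i\rfloor\ge k\lfloor t/\tau_i\rfloor$ computations that are $(kt,k)$-good. With $v_i=1/\tau_i$, every epoch lasts at most $t$.

**Proof of Proposition 4.1.** For any $m\in[n]$, the value $t=(B+m)/\sum_{i\le m}\tau_i^{-1}$ satisfies the hypothesis of (7). Since $B+m\le4\max\{m,\sigma^2/\varepsilon\}$, we get $\mathcal T(4K)=O(T_{\rm optimal})$.

The stopping rule depends only on the schedule, and $4L\Delta/(1+W)\le\varepsilon/2$ in the returned run. By Theorem 2.1, the output is $\varepsilon$-stationary.

Consider a run with $T\ge\mathcal T(4K)$. Workers that own safe computations have $\tau_i\le T$, so they are free after the pause. The proof of (5) uses the behavior of these workers only. Conditionally on the earlier runs, we therefore have $\mathbb E[1/W]\le9/(4K)$. By Markov's inequality, the run is rejected with probability at most $1/4$.

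Let $T_1\le\max\{T_0,2\mathcal T(4K)\}$ be the first such budget. A run and its pause take at most $13\Lambda T$ seconds. The expected total time is at most
$$13\Lambda T_1\Big(2+\sum_{q\ge1}2^q4^{-q}\Big)=39\Lambda T_1.\qquad∎$$

**Proof of Proposition 4.2.** Let $\mathcal A_0$ be the array in which every worker's first computation takes one second and all later ones take infinite time. Then $\mathcal T(K)=K$. Obtain $\mathcal A_i$ from $\mathcal A_0$ by setting all times of worker $i$ to $1/(2\rho K)$. For $\mathcal A_i$, we have $\rho\,\mathcal T(K)\le1/2$.

Suppose that a method as in the statement exists, and work in the dimension of Lemma D.1. Until the first computation finishes, the method's behavior depends neither on the array nor on the problem. Let $\pi_i$ be the probability that it does not start worker $i$ by time $1/2$ when no computation finishes.

On $\mathcal A_i$, with probability at least $\pi_i$, it has read nothing by time $1/2$ and must output $0$. Take $f(x)=\frac L2\|x-y\|^2$ with $f(0)=\Delta$ and exact gradients. Then $\|\nabla f(0)\|^2=2L\Delta$, so $\pi_i\le\varepsilon/(2L\Delta)$.

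On $\mathcal A_0$, no computation finishes by time $1/2$. The expected number of workers not started by then is $\sum_i\pi_i\le K\varepsilon/(2L\Delta)\le37$. The computations started by time $1/2$ all overlap, and only first computations ever finish. So the largest disjoint family of finished computations has expected size at most $38$. By Lemma D.1 with nothing marked, the method fails on $\mathcal A_0$ at every time. This is a contradiction. ∎

## Appendix G. Proofs of Theorems 5.2 and 5.3

**Proof of Theorem 5.2.** Mark a computation $(s,s']$ if $\theta_{e-1}\le s<s'<\theta_e$ for some $e\le\underline K$. By the minimality of $\theta_e$, each epoch contains fewer than $B$ marked computations. An unmarked computation finished by time $t$ contains one of the points $\theta_1,\dots,\theta_{\underline K-1}$. So fewer than $\underline K$ of those are pairwise disjoint. Apply Lemma D.1. ∎

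**Proof of Theorem 5.3.** The method is $b$-synchronous, and its schedule is independent of the samples.

*Step 1: accepted gradients.* Suppose that $V_i$ increases by at least $\kappa r$ during an iteration, where $r\ge1$ is an integer. Then at least $\min\{r,b\}$ gradients of worker $i$ are accepted in it. For $\kappa=1$, this holds because the worker is free at the start. For $\kappa=2$, a stale computation uses at most one unit of work, and $2r-1\ge r$.

*Step 2: few scales matter.* Fix an epoch. Let $G_\infty\le N$ be the number of workers that own at least one of its $B$ ticks. A *gap* is a pair $q<q'$ of consecutive ticks of one worker, and its *length* is $q'-q$. The worker's $V_i$ increases by exactly $\kappa$ over a gap.

There are $B-G_\infty$ gaps, with total length at most $NB$. So at most $B/2$ gaps are longer than $2N$. Let $G_j$ be the number of gaps of *class $j$*, meaning that their length lies in $((b+1)^{j-1},(b+1)^j]$. Since $(b+1)^{\Lambda+1}\ge2N$,
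$$G_\infty+\sum_{j=0}^{\Lambda+1}G_j\ge B/2.\tag{8}$$

*Step 3: one epoch.* We define numbers $a_k\le m_k$ for the iterations of the epoch, and let $Z$ be their sum.

If $j=\infty$, the epoch is a single iteration. We put $a_k=G_\infty$, which is at most $m_k$ by Step 1.

Let $j<\infty$ and $s=(b+1)^j$. A gap of class $j$ has at most $s-1$ tick indices strictly inside it. With probability at least $1/2$ over $u$, none of them ends an iteration, and then the gap lies in a single iteration. Let $r_{ik}$ be the number of class-$j$ gaps of worker $i$ that lie in iteration $k$, and put $a_k=\sum_i\min\{r_{ik},b\}$. Again $a_k\le m_k$ by Step 1.

The two ends of an iteration differ by at most $2s$ in tick index, where the start of the epoch has index $0$. Class-$j$ gaps are longer than $s/(b+1)$, and those of one worker do not overlap. Hence $r_{ik}\le2b+1\le3b$, and $\min\{r_{ik},b\}\ge r_{ik}/3$. It follows that $\mathbb E[Z\mid j]\ge G_j/6$.

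In all cases $0\le Z\le B$. Averaging over the $\Lambda+3$ values of $j$ and using (8),
$$\mathbb EZ\ge\frac B{12(\Lambda+3)}\ge\frac B{48\Lambda}.$$

*Step 4: all epochs.* The ticks depend only on the powers. The variable $Z_e$ of epoch $e$ depends only on the ticks and on the random choices in that epoch, so the $Z_e$ are independent. The sum $Y=\sum_eZ_e/B$ has terms in $[0,1]$ and mean at least $K$. The Chernoff bound gives $\mathbb P(Y<K/2)\le\exp(-K/8)$.

Since $a_k\le B$, we have $w_k\ge a_k/(2B)$ and so $W\ge Y/2$. Therefore
$$\mathbb E\frac1{1+W}\le\frac4K+\exp(-K/8)\le\frac9K,$$
and Theorem 2.1 proves the first claim.

*Step 5: the three cases.* Case 2 is Algorithm 2 with $\kappa=1$.

In case 1, make all random choices in advance, so that the ends of all iterations are known. Run the algorithm with $\kappa=1$, but omit the computations that would be interrupted. The accepted gradients are the same.

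In case 3, take $\kappa=2$. On $[\theta_{3e-3},\theta_{3e}]$ we have $\sum_i\lfloor V_i\rfloor\ge3B$, and therefore $\sum_i\lfloor V_i/2\rfloor\ge(3B-n)/2\ge B$. Induction on $e$ gives $\theta^2_e\le\theta_{3e}$. ∎

## Appendix H. Proofs of Theorems 6.1 and 6.2

**Proof of Theorem 6.1.** During the first $s$ seconds of an iteration, the number of accepted gradients is at most
$$\sum_{i=1}^n\min\{b,\lfloor s/i\rfloor\}=\sum_{\ell=1}^b\#\{i\in[n]:i\ell\le s\}\le sH_b.$$
So at most $tH_b$ gradients are read by time $t$. Mark them all and apply Lemma D.1 with $t=\underline KB/H_b$.

For the second claim, put $t=4B/H_N$ and $q=\lceil\sqrt N\rceil\le n$. Since $H_N\le2\sqrt N$, we have $t\ge2\sqrt N\ge q$. Also $H_N\le H_{q^2}\le H_q+\ln q\le2H_q$. Thus
$$\sum_{i=1}^q\lfloor t/i\rfloor\ge tH_q/2\ge tH_N/4=B,$$
and (7) applies.

Finally, $H_N\ge\ln(N+1)$ and $H_b\le2\ln(b+1)$. For $b\le N$, these give $H_N/H_b\ge\Lambda_b/4$. Together with $K=\Theta(\underline K)$, this proves the last claim. ∎

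**Proof of Theorem 6.2.** Set $v_1\equiv1$, and $v_i\equiv0$ for $i>N$. Define the other powers one iteration at a time. From the start of an iteration, give each of the workers $2,\dots,N$ power $1/2$ for one second and power $0$ afterwards. When the rule ends the iteration, restart this pattern. The rule is deterministic and uses only past powers, so it behaves in the same way when the resulting powers are fixed in advance.

Within one iteration, each of the workers $2,\dots,N$ does at most half a unit of work. So only worker $1$ can have a gradient accepted, at most once, and only after the iteration has lasted one second. By then $\sum_iV_i$ has increased by at least $(N+1)/2$ in that iteration.

For $t<\theta_e$ we have $\sum_i\lfloor V_i(\theta_{e-1},t)\rfloor\le B-1$. By continuity, $\sum_iV_i(\theta_{e-1},\theta_e)\le B-1+N\le2B$. Hence at most $4Be/(N+1)$ gradients are read by time $\theta_e$. For $e=\lfloor N\underline K/4\rfloor$, this is at most $\underline KB$. Mark them all and apply Lemma D.1. ∎
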